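# Entropy-Rate Clustering beyond 1 − 1/e: A 0.77-Approximation via a Matroid Decomposition of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entropy-rate clustering selects a forest in a weighted graph so as to maximize the entropy rate of a random walk plus a balancing term. Liu, Tuzel, Ramalingam, and Chellappa proved that the greedy algorithm attains 1/2 of the optimal gain over the empty forest. General methods for submodular maximization attain 1 − 1/e. We give a randomized polynomial-time algorithm that attains 0.77 in expectation, for every number of clusters and every nonnegative balancing weight. It is deterministic when the number of clusters is at most 8% of the number of vertices. The analysis writes the entropy rate as a mixture of uniform matroid rank functions, and shows that a vertex cover relaxation succeeds whenever a linear programming relaxation loses nearly a quarter of the value. On 8-connected pixel grids we obtain 1 − ε for every fixed ε > 0. We also show, with balancing weight zero, that 1/2 is tight for the greedy algorithm and that general graphs admit no approximation scheme unless P = NP.

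**Index Terms**—clustering, superpixel segmentation, entropy rate, submodular function, matroid, approximation algorithm

## 1 Introduction

A clustering method based on an objective function is only as reliable as the procedure that optimizes it. Since exact optimization is usually intractable, one asks what fraction of the optimum can be guaranteed in polynomial time.

We study this question for the entropy-rate objective of Liu et al. [1], which is used for data clustering and superpixel segmentation. They showed that the objective is monotone and submodular and that the feasible edge sets form a matroid. Their main theorem, a bound of 1/2 for the greedy algorithm, follows from these two facts. The same facts give 1 − 1/e ≈ 0.632 with later algorithms, and that is the limit for general submodular functions.

To go further we use two additional properties. First, the entropy at a vertex is an average of very simple matroid rank functions, which leads to a ratio of 3/4. Second, this ratio is approached only when the heaviest edge at each vertex can account for almost all of the entropy. The heaviest edges form a forest, so in that case the cycle-free constraint can be ignored and then restored at no cost. The two properties together give 0.77.

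### 1.1 Related Work

#### 1.1.1 General submodular maximization

The bound in [1] comes from Fisher et al. [2]. Calinescu et al. [3] achieve 1 − 1/e under any matroid, which is optimal unless P = NP [4]. Recent work derandomizes or accelerates this guarantee [5], [6]. Sviridenko et al. [7] obtain 1 − c/e − ε for functions of curvature c. The entropy rate has curvature 1, because adding the last edge of the graph gains nothing. We know of no earlier worst-case ratio above 1 − 1/e for the problem of [1].

#### 1.1.2 Sums of rank functions

Pipage rounding is due to Ageev and Sviridenko [8], and we use its base-merging form from Chekuri et al. [9]. Shioura [10] and Husić et al. [11] apply it to sums of rank functions and related functions, where the ratio is governed by the correlation gaps of the summands. Our intermediate bound of 3/4 applies this known method to our decomposition of the entropy rate.

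#### 1.1.3 Maximum vertex cover

For maximum vertex cover under a matroid constraint, the standard guarantee is 3/4; see Huang and Sellier [12]. Rezazadeh [13] studies instance-dependent improvements. Under a cardinality constraint, Manurangsi [14] obtains 0.92, building on Raghavendra and Tan [15]. We use that algorithm as a subroutine.

#### 1.1.4 Entropy series and grid partitions

Series that express Shannon entropy through the discovery of new species in a sample are known in statistics [16], [17]. Our decomposition reads such a series as an identity between set functions. Our scheme for images uses the shifting technique of Hochbaum and Maass [18] and Baker [19].

### 1.2 Contributions

- We give a 0.77-approximation for the problem of [1], with the same normalization. It is randomized in general and deterministic for at most $0.08|V|$ clusters (Theorem 1).
- We give a deterministic approximation scheme for the 8-connected grids used in superpixel segmentation (Theorem 2).
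- We show that the greedy bound of 1/2 is tight and that the ratio 0.9999 is NP-hard on general graphs, both with balancing weight zero (Theorems 3 and 4).

Section 2 collects the tools, and Section 3 analyzes the objective. Section 4 presents the algorithms, and Section 5 the negative results. Proofs that do not follow their statements are in the supplementary material after the references.

## 2 Preliminaries

**Graph representation:** $G=(V,E)$ is a simple graph with $n$ vertices and nonnegative rational edge weights $w_e$. The edges at $v$ form the set $\delta(v)$. Their total weight $w_v$ is assumed positive, so that the walk is defined. We put $w_T=\sum_v w_v$ and $\mu_v=w_v/w_T$. For a vector $x$, we write $x(S)=\sum_{e\in S}x_e$.

**Entropy:** Let $\eta(y)=-y\ln y$, with $\eta(0)=0$, and let $H_2(y)=\eta(y)+\eta(1-y)$. Both functions are concave, and $\eta$ is subadditive. Since $\ln 2-H_2(\frac{1+s}{2})=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le s^2\ln 2$, we have

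$$H_2(y)\ge (4\ln 2)\,y(1-y). \tag{1}$$

**Submodularity:** Let $F$ be monotone and submodular with $F(\emptyset)=0$. Add the elements of a set $A$ in any order, and let $\gamma_e\ge0$ be the resulting marginal gains. Diminishing returns give

$$F(A)=\gamma(A),\qquad F(A')\ge\gamma(A')\quad\text{for all }A'\subseteq A. \tag{2}$$

**Matroid:** The maximal independent sets of a matroid are its bases. For distinct bases $B_1,B_2$ there are $e\in B_1\setminus B_2$ and $e'\in B_2\setminus B_1$ such that $B_1-e+e'$ and $B_2-e'+e$ are bases. The base polytope is the convex hull of the indicator vectors of the bases. In polynomial time one can solve a linear program over it with polynomially many additional variables and constraints. One can also write any rational point of it as a convex combination of at most $|E|+1$ bases [20].

**Maximum vertex cover:** Given a graph with nonnegative edge weights and an integer $k$, the task is to choose $k$ vertices that touch edges of maximum total weight. This problem has a randomized polynomial-time 0.92-approximation [14, Corollary 3].

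## 3 Problem Formulation

### 3.1 Graph Construction

At a vertex $v$, put $p_e=w_e/w_v$ for $e\in\delta(v)$. The vertex will be clear from the context. In the construction of [1], an unselected edge gives its probability to a self-loop. The entropy rate of an edge set $A$ is therefore

$$\mathcal H(A)=\sum_v\mu_vh_v(A),\qquad h_v(A)=\sum_{e\in A\cap\delta(v)}\eta(p_e)+\eta\big(1-p(A\cap\delta(v))\big).$$

If $(V,A)$ has $N_A$ components, of sizes $n_1,n_2,\dots$, the balancing function is

$$\mathcal B(A)=-\sum_i\frac{n_i}{n}\log_2\frac{n_i}{n}-N_A .$$

Fix a rational $\lambda\ge0$ and an integer $1\le K<n$. Let $\mathcal F=\mathcal H+\lambda\mathcal B$; using natural logarithms in $\mathcal H$ only rescales $\lambda$. The forests with at least $K$ components, or equivalently at most $n-K$ edges, are the independent sets $\mathcal I$ of a matroid. We denote its rank by $r$. Its bases have exactly $K$ components whenever $G$ has at most $K$.

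The problem, normalized as in [1, Theorem 1], is

$$\max_{A\in\mathcal I}f(A),\qquad f(A)=\mathcal F(A)-\mathcal F(\emptyset). \tag{3}$$

Both $\mathcal H$ and $f$ are monotone and submodular [1, Lemmas 1 and 2]. We write $A_{opt}$ for an optimal solution.

### 3.2 Entropy Rate

Choose an integer $\nu\ge2$ with $\Pr[\nu=j]=\frac1{j(j-1)}$. Draw $\nu$ edges independently from $\delta(v)$ according to $p$, and let $R_v$ be the set of distinct edges drawn.

**Lemma 1:** Let $\varphi(y)=y-\eta(1-y)$. Then $\Pr[R_v\subseteq X]=\varphi(p(X))$ for all $X\subseteq\delta(v)$, and

$$h_v(A)=\mathbb E\,\min\{|R_v\cap A|,\ |R_v|-1\}. \tag{4}$$

For each outcome of $R_v$, the minimum is the rank function of a uniform matroid with a single circuit. It counts the selected edges of $R_v$ and subtracts one if all of them are selected. For example, at a vertex with three equal weights, each pair has probability about 0.174 and the triple has probability about 0.288. One selected edge then has entropy about $2(0.174)+0.288\approx H_2(1/3)$.

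### 3.3 Balancing Function

**Lemma 2:** Every forest $A$ satisfies

$$\Big(1-\frac{\log_2n}{n-1}\Big)|A|\le\mathcal B(A)-\mathcal B(\emptyset)\le|A|.$$

For $n\ge32$ the factor on the left exceeds 0.83. Every base therefore approximates the balancing term well enough, and it remains to find a base with a large entropy rate.

## 4 Optimization and Implementation

We compute two candidate bases and keep the better one.

### 4.1 Linear Programming Relaxation

Fix $m\in\{4,22\}$. For $1\le k<m$, let $\psi_k$ be the piecewise linear interpolation of $s-(s/k)^k$ at $s=0,1,\dots,k$. For $k\ge m$, let $\psi_k(s)=(1-1/m)s$. Define the concave function

$$\mathcal L(x)=\sum_v\mu_v\,\mathbb E\,\psi_{|R_v|}\big(x(R_v)\big),\qquad x\in[0,1]^E .$$

We write $\mathcal L(A)$ for its value at the indicator vector of $A$.

**Lemma 3:** A base $A_1$ such that $\mathcal H(A_1)\ge\mathcal L(O)$ for every base $O$ can be found in deterministic polynomial time.

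Here and in the next lemma we treat logarithms as exact. Section 4.4 accounts for finite precision.

### 4.2 Vertex Cover Relaxation

Order all edges by weight, breaking ties in a fixed way. Let $b_v$ be the largest edge of $\delta(v)$, let $\beta_v=p_{b_v}$, and let $M=\{b_v:v\in V\}$. As in Borůvka's algorithm, $M$ is a forest: the smallest edge of a cycle is the largest at neither endpoint. Define

$$g_v(A)=H_2(\beta_v)\sum_{e\in\delta(v)\setminus\{b_v\}}\frac{p_e}{1-\beta_v}\,\mathbf 1[e\in A\text{ or }b_v\in A],\qquad \mathcal G(A)=\sum_v\mu_vg_v(A),$$

with $g_v=0$ if $\beta_v=1$. The function $\mathcal G$ is a weighted vertex cover function on an auxiliary graph whose vertex set is $E$.

**Lemma 4:** We have $\mathcal G\le\mathcal H$. From any $S\subseteq E$ with $|S|\le r$, possibly containing cycles, one can compute in polynomial time a base $A_2$ with $\mathcal H(A_2)\ge\mathcal G(S)$.

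The next lemma is the main step. It says that the first relaxation is better than 3/4 unless the second is exact.

**Lemma 5:** Let $A\subseteq E$. If $m=4$, then $\mathcal L(A)\ge\frac34\mathcal H(A)$. If $m=22$, then

$$\mathcal L(A)\ge\tfrac34\mathcal H(A)+0.1229\,\big(\mathcal H(A)-\mathcal G(A)\big). \tag{5}$$

### 4.3 The Combined Algorithm

**Algorithm 1.** *Data:* $G,w,K,\lambda$. *Result:* a base $A$.

1. If $n<32$, return the best base found by exhaustive search.
2. Compute $A_1$ by Lemma 3 with $m=22$.
3. If $K\le0.08n$, add the edges of $M$ in any order, and let $S$ consist of the $\min\{r,|M|\}$ edges with the largest marginal gains in $\mathcal G$. Otherwise, obtain $S$ by applying the algorithm of [14] to $\mathcal G$ with $k=r$.
4. Convert $S$ into $A_2$ by Lemma 4.
5. Return whichever of $A_1,A_2$ has the larger entropy rate.

**Theorem 1:** On every instance of Problem (3), Algorithm 1 runs in polynomial time and returns a base $A$ with

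$$\mathbb E\,\mathcal F(A)-\mathcal F(\emptyset)\ \ge\ 0.77\,\big(\mathcal F(A_{opt})-\mathcal F(\emptyset)\big).$$

It is deterministic if $K\le0.08n$. For arbitrary $K$, the ratio $3/4-\varepsilon$ is achievable deterministically, in time polynomial in the input size and $\log(1/\varepsilon)$.

*Proof:* Assume $n\ge32$, and let $O$ be a base maximizing $\mathcal H$. By monotonicity, $\mathcal H(O)\ge\mathcal H(A_{opt})$.

We first show that $\mathbb E\,\mathcal G(S)\ge0.92\,\mathcal G(O)$. For $K>0.08n$ this is the guarantee of [14]. For $K\le0.08n$, note that $M$ maximizes every $g_v$, so the claim holds if $|M|\le r$. If $|M|>r$, then $r=n-K$ because $M$ is a forest. Hence $r/|M|\ge0.92$, and (2) gives $\mathcal G(S)\ge0.92\,\mathcal G(M)\ge0.92\,\mathcal G(O)$.

Lemmas 3–5 now give

$$\mathcal H(A_1)\ge0.8729\,\mathcal H(O)-0.1229\,\mathcal G(O),\qquad \mathbb E\,\mathcal H(A_2)\ge0.92\,\mathcal G(O).$$

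Average these with weights proportional to 0.92 and 0.1229. The terms in $\mathcal G(O)$ cancel, so

$$\mathbb E\,\mathcal H(A)\ge\frac{0.92\cdot0.8729}{1.0429}\,\mathcal H(O)\ge0.77003\,\mathcal H(O). \tag{6}$$

By Lemma 2, every base $A$ satisfies

$$\mathcal B(A)-\mathcal B(\emptyset)\ge0.83\,r\ge0.83\,\big(\mathcal B(A_{opt})-\mathcal B(\emptyset)\big).$$

Adding $\lambda$ times this inequality to (6) proves the bound. For the last statement, return $A_1$ computed with $m=4$ and use the first part of Lemma 5. ∎

### 4.4 Implementation

By Lemma 1 and inclusion–exclusion,

$$\Pr[R_v=T]=\sum_{J\subseteq T}(-1)^{|T\setminus J|}\varphi(p(J)).$$

We need these numbers only for $|T|<m$. Larger sets enter $\mathcal L$ linearly, through the probabilities

$$\Pr[e\in R_v,\ |R_v|\ge m]=p_e+\eta(p_e)-\sum_{T\ni e,\ |T|<m}\Pr[R_v=T].$$

Thus $\mathcal L$ has $O(\sum_v|\delta(v)|^{m-1})$ explicit terms. For $m=22$ this is a polynomial of high degree, and we make no claim of practical speed.

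To work with finite precision, replace the coefficients of $\mathcal L$ and $\mathcal G$ by nonnegative rational lower approximations within $2^{-P}$, and compare candidates to the same precision. The total error is $2^{-P}$ times a polynomial in the input size. Each of $\mathcal H(O)$ and $f(A_{opt})$ is either zero or at least the value of a single edge of positive gain, and that value is at least $2^{-\mathrm{poly}}$. Hence $P=\mathrm{poly}+\log_2(1/\varepsilon)$ gives relative error at most $\varepsilon$. The slack in (6) absorbs this error.

### 4.5 Superpixel Segmentation

**Theorem 2:** Let $G$ be an 8-connected pixel grid, with any weights, $K$, and $\lambda$ as above. For every $\varepsilon\in(0,1)$, a base $A$ with $f(A)\ge(1-\varepsilon)f(A_{opt})$ can be found deterministically using $2^{O(1/\varepsilon^2)}n^2$ operations on numbers of polynomial length.

*Proof:* Let $q=\lceil3/\varepsilon\rceil$. For each shift $j\in\{0,\dots,q-1\}$, assign pixel $(x,y)$ to block $(\lfloor\frac{x+j}q\rfloor,\lfloor\frac{y+j}q\rfloor)$. An edge joins different blocks for at most two shifts. By (2), for some shift the edges of $A_{opt}$ inside blocks have value at least $(1-2/q)f(A_{opt})$.

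Suppose that a forest $A$ has no edge between blocks. Then $f(A)$ is the sum of the values of $f$ on its parts in the individual blocks. For the entropy rate this holds because each vertex lies in one block and $h_v(\emptyset)=0$. For the balancing term it follows from formula (7) in the proof of Lemma 2.

A block has at most $4q^2$ edges, so enumeration finds its best forest of each size. A knapsack dynamic program then chooses one forest per block, with at most $n-K$ edges in total, using $O(q^2n^2)$ operations. Take the best result over all shifts and extend it to a base. The remaining $\varepsilon/3$ covers the numerical error. ∎

## 5 Limits of Approximation

The greedy algorithm of [1] repeatedly adds the feasible edge of largest gain. No sharper analysis can improve its worst-case ratio.

**Theorem 3:** Let $\lambda=0$. For every $K\ge1$ and $\varepsilon>0$, there is a weighted planar graph on which the greedy solution has value at most $(1/2+\varepsilon)f(A_{opt})$, however ties are broken.

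Theorem 2 also cannot be extended to all graphs.

**Theorem 4:** Unless P = NP, no deterministic polynomial-time algorithm achieves the ratio 0.9999 for Problem (3). This holds even for 3-regular graphs with unit weights and $\lambda=0$, with $K$ part of the input.

## 6 Summary

We raised the guarantee for entropy-rate clustering to 0.77, compared with 1/2 in [1] and 1 − 1/e from general submodular maximization. On pixel grids the guarantee can be made arbitrarily close to 1. The best ratio for general graphs remains open. Our results concern the objective value, and we have not tested whether the higher values improve segmentation benchmarks.

## Supplementary Material

### Proof of Lemma 1

Summing over the sample size gives

$$\Pr[R_v\subseteq X]=\sum_{j\ge2}\frac{p(X)^j}{j(j-1)}=\varphi(p(X)).$$

Hence $R_v$ meets $X$ with probability $1-\varphi(1-p(X))=p(X)+\eta(p(X))$.

Partition $\delta(v)$ into the singletons of $A\cap\delta(v)$ and the one class $\delta(v)\setminus A$. The expected number of classes that $R_v$ meets is $1+h_v(A)$. The number of classes met is

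$$|R_v\cap A|+\mathbf 1[R_v\not\subseteq A]=1+\min\{|R_v\cap A|,|R_v|-1\}.\qquad∎$$

### Proof of Lemma 2

A forest has $N_A=n-|A|$, so

$$\mathcal B(A)-\mathcal B(\emptyset)=|A|-\frac1n\sum_in_i\log_2n_i. \tag{7}$$

By convexity, $0\le s\log_2s\le(s-1)\frac{n\log_2n}{n-1}$ on $[1,n]$. Sum this over the components and use $\sum_i(n_i-1)=|A|$. ∎

### Proof of Lemma 3

Define $\Phi(x)$ in the same way as $\mathcal L(x)$, except that for $|R_v|<m$ the term $\psi_{|R_v|}(x(R_v))$ is replaced by $x(R_v)-\prod_{e\in R_v}x_e$. This function has three properties.

- **It dominates $\mathcal L$.** If $|R_v|=k<m$ and $s=x(R_v)$, the AM–GM inequality gives $s-\prod x_e\ge s-(s/k)^k$. The right side is concave in $s$, so it is at least its interpolation $\psi_k(s)$.
- **It is at most $\mathcal H$ at integer points.** The terms with $k<m$ equal those of (4). For $k\ge m$ and $s\le k$, we have $(1-1/m)s\le\min\{s,k-1\}$.
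- **It is convex along each direction $\mathbf 1_e-\mathbf 1_{e'}$ in the cube.** Along such a line, each term is affine or is quadratic with a nonnegative leading coefficient.

By Section 4.4, maximizing $\mathcal L$ over the base polytope is a linear program with polynomially many additional variables and constraints. Solve it, and write the optimum $x^*$ as a convex combination of bases.

Take two distinct bases $B_1,B_2$ of the combination, with exchange elements $e,e'$ as in Section 2. Replacing $B_1$ by $B_1-e+e'$ and replacing $B_2$ by $B_2-e'+e$ move the current point in opposite directions along $\mathbf 1_e-\mathbf 1_{e'}$. By convexity, one of the two moves does not decrease $\Phi$. Make that move, and repeat until the two bases coincide and can be merged.

After at most $r|E|$ moves, a single base $A_1$ remains. For every base $O$,

$$\mathcal H(A_1)\ge\Phi(\mathbf 1_{A_1})\ge\Phi(x^*)\ge\mathcal L(x^*)\ge\mathcal L(O).\qquad∎$$

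### Proof of Lemma 4

Assume $\beta_v<1$, since otherwise $g_v=0$. If $b_v\in A$, then $g_v(A)=h_v(\{b_v\})\le h_v(A)$. If $b_v\notin A$, let $u=p(A\cap\delta(v))\le1-\beta_v$. Concavity of $H_2$ and subadditivity of $\eta$ give

$$g_v(A)=\frac{u}{1-\beta_v}H_2(1-\beta_v)\le H_2(u)\le h_v(A).$$

Now suppose that $S$ contains a cycle with vertex set $U$. Delete the $|U|$ edges of the cycle, and then add $\{b_v:v\in U\}$. The size of $S$ does not increase. Each $g_v$ with $v\in U$ reaches its maximum, and no other vertex loses an edge. So $\mathcal G$ does not decrease.

Since $M$ is a forest, each such step reduces $|S\setminus M|$. We therefore reach a forest with at most $r$ edges within $r$ steps. Extend it to a base $A_2$. Then $\mathcal H(A_2)\ge\mathcal G(A_2)$, which is at least the original value $\mathcal G(S)$. ∎

### Proof of Lemma 5

We prove the inequalities at each vertex and then sum with weights $\mu_v$. Fix $v$ and drop it from the notation. Write $h=h_v(A)$, $g=g_v(A)$, $\ell=\mathbb E\,\psi_{|R|}(|R\cap A|)$, and

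$$z=\Pr\big[|R|\ge2,\ |R\setminus A|=1\big].$$

If $\beta=1$, all four quantities vanish, so assume $\beta<1$.

**Step 1: Bounding the loss in terms of $z$.** Let $k=|R|$, $s=|R\cap A|$, and $\rho=\min\{s,k-1\}$. We claim that, for $k<m$,

$$\rho-\psi_k(s)\le\tfrac5{108}\rho+\tfrac{11}{54}\mathbf 1[s=k-1\ge1]. \tag{8}$$

The left side is zero if $s\in\{0,k\}$ and is $(s/k)^k$ otherwise. There are two cases to check.

- If $1\le s\le k-2$, it is at most $\rho\cdot\frac1k(1-\frac2k)^{k-1}$. The factor is $1/27$ for $k=3$, is $1/32$ for $k=4$, and is at most $e^{-8/5}/5$ for $k\ge5$. Each of these is below $5/108$.
- If $s=k-1\ge1$, we need $(1-1/k)^k\le(5k+17)/108$. This is an equality for $k=2,3$. For $k=4$ it reads $81/256\le37/108$. For $k\ge5$ it follows from $1/e<42/108$.

For $k\ge m$ we have $\rho-\psi_k(s)\le\rho/m$, because $s\ge\rho$. The right side of (8) is at most $\rho/4$, so taking expectations proves the case $m=4$. For $m=22$ we have $1/m<5/108$, and therefore

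$$h-\ell\le\tfrac5{108}h+\tfrac{11}{54}z. \tag{9}$$

Let $\kappa=\frac{\ln3}{4\ln2}$, so that $0.396<\kappa<0.3963$. We will show that

$$z\le\kappa h+(1-\kappa)g. \tag{10}$$

Substituting (10) into (9) gives $h-\ell\le\frac14h-\frac{11}{54}(1-\kappa)(h-g)$. This implies (5), since $g\le h$ and $\frac{11}{54}(1-\kappa)>0.1229$.

**Step 2: Separating the heaviest edge.** Let $X$ and $Y$ be the selected and unselected edges of $\delta(v)\setminus\{b\}$. Put $u=p(X)$ and $t=p(Y)$, so that $\beta+u+t=1$.

Consider two disjoint edge sets of masses $\alpha$ and $\alpha'$. By Lemma 1, the probability that $R$ lies in their union and meets both is

$$c(\alpha,\alpha')=\eta(1-\alpha)+\eta(1-\alpha')-\eta(1-\alpha-\alpha')=\int_0^{\alpha}\!\!\int_0^{\alpha'}\frac{dy\,dx}{1-x-y}.$$

Define $g_0=H_2(\beta)$ if $b\in A$, and $g_0=c(u,\beta)$ if $b\notin A$. In the first case $g_0=g$. In the second case $g_0\le g$, because $c(\cdot,\beta)$ is convex, vanishes at 0, and equals $H_2(\beta)$ at $1-\beta$.

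Split the event defining $z$ according to whether $b\in R$.

- The part with $b\in R$ has probability at most $g_0$. If $b\notin A$, its probability is exactly $c(u,\beta)$. If $b\in A$, it is at most $\Pr[b\in R,|R|\ge2]$, which equals $H_2(\beta)$ by (4).
- The part with $b\notin R$ has probability $Q=\sum_{e\in Y}c(u,p_e)$.

Thus $z\le g_0+Q$. In both cases, direct substitution also gives $h=g_0+D$, where

$$D=\sum_{e\in X}\eta(p_e)+\eta(t)-\eta(u+t)\ge0 .$$

It suffices to prove $Q\le\kappa D$. Indeed, this gives $z\le\kappa h+(1-\kappa)g_0$, and (10) follows.

**Step 3: Proof that $Q\le\kappa D$.** If $ut=0$, then $Q=0$. So assume $u,t>0$, and let $a^*=\max\{\beta,u\}$.

Every $e\in X$ has $p_e\le\min\{\beta,u\}$. Hence $\sum_{e\in X}\eta(p_e)\ge\eta(u)+u\ln(a^*/\beta)$. Also, $\eta(u)+\eta(t)-\eta(u+t)=(u+t)H_2(\frac u{u+t})$. By (1),

$$D\ge(4\ln2)\frac{ut}{u+t}+u\ln\frac{a^*}\beta. \tag{11}$$

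For $a\ge\beta$, define

$$I(a)=\sum_{e\in Y}\int_0^u\!\!\int_0^{p_e}\frac{dy\,dx}{a+t+x-y}.$$

The substitution $x\mapsto u-x$ shows that $Q=I(\beta)$. We bound $I(a^*)$ and $I(\beta)-I(a^*)$ separately.

For $e\in Y$ we have $p_e\le\beta$, so $a^*\ge(u+p_e)/2$. Consequently

$$a^*+t+x-y\ge u+t+(x-u/2)+(p_e/2-y).$$

Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]$, and put $\xi=(uU+p_eU')/(u+t)$. The term of $I(a^*)$ indexed by $e$ is then at most $\frac{up_e}{u+t}\,\mathbb E\frac1{1+\xi}$. Since $p_e\le t$, the variable $\xi$ is a convex combination of $U$, $U'$, and 0 with fixed coefficients. Convexity gives $\mathbb E\frac1{1+\xi}\le\max\{1,\mathbb E\frac1{1+U}\}=\ln3$. Summing over $e$ yields

$$I(a^*)\le(\ln3)\frac{ut}{u+t}. \tag{12}$$

Next suppose that $u>\beta$, and let $\beta\le a\le u$. Since $p_e\le\min\{a,t\}$ for $e\in Y$,

$$-I'(a)=\sum_{e\in Y}\int_0^u\frac{p_e\,dx}{(a+t+x)(a+t+x-p_e)}\le\int_0^u\frac{t\,dx}{(a+t+x)(\max\{a,t\}+x)}.$$

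The last denominator is at least $2t(a+x)$. If $t\le a$, this follows from $a+t+x\ge2t$. If $t\ge a$, it follows from $(a+t+x)(t+x)\ge t(a+t+2x)$. Therefore

$$-I'(a)\le\frac12\ln\Big(1+\frac ua\Big)\le\frac{\ln2}2\cdot\frac ua,$$

where the second inequality uses $u/a\ge1$. Integrating over $a$ gives

$$I(\beta)-I(a^*)\le\frac{\ln2}2\,u\ln\frac{a^*}\beta. \tag{13}$$

If $u\le\beta$, both sides of (13) are zero.

Finally, add (12) and (13) and compare with (11). Since $\ln3=4\kappa\ln2$ and $\frac{\ln2}2<\kappa$, we obtain $Q\le\kappa D$. ∎

### Proof of Theorem 3

Multiply all values by $w_T$. Suppose that we select an edge of weight $x$, and that the other unselected edges at one endpoint have total weight $y$. The gain at that endpoint is

$$\Gamma(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y.$$

This function is symmetric. For $x>0$ it is increasing and strictly concave in $y$, with $\Gamma(x,0)=0$. Fix a large integer $W$ and put $C=\Gamma(W,2)$. Then $C<2\Gamma(W,1)$, and $C\to\infty$ as $W\to\infty$.

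Take a cycle on $q$ vertices with unit weights. Attach a pendant edge of weight $W$ to each cycle vertex. Join a new hub to every cycle vertex by a spoke of rational weight $\tau$, chosen so that $\tau\ln q\to C$ as $q\to\infty$. The resulting graph is planar.

As long as only cycle edges have been selected, the gains are as follows.

- A cycle edge gains at least $2\Gamma(1,W)>C$.
- A pendant edge gains at most $\Gamma(W,2+\tau)=C+o(1)$.
- A spoke gains at most $\Gamma(\tau,W+2)+\Gamma(\tau,(q-1)\tau)=C+o(1)$.

For large $q$, the greedy algorithm therefore begins with $q-1$ cycle edges. After that it can select at most one spoke, so the hub contributes $O(1)$. Each cycle vertex contributes at most its value with all four edges selected, which is $C+2\ln2+o(1)$. Leaves contribute nothing.

The pendant edges and spokes, with $K-1$ pendant edges removed, form a feasible forest. Its value is at least $(q-K+1)C+q\tau\ln q=q(2C-o(1))$. The ratio is thus at most $\frac12+\frac{\ln2}C+o(1)$. Choose $W$ large and then $q$ large. ∎

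### Proof of Theorem 4

Consider the traveling salesman problem with distances 1 and 2, where the pairs at distance 1 form a 3-regular graph $G$. It is NP-hard to approximate within any factor below $1141/1140$ [21, Theorem 2 of the arXiv version]. Let $K^*$ be the least number of vertex-disjoint paths covering $G$. Every tour has length at least $n+K^*-1$.

*Some cover by $K^*$ paths has no one-vertex path* (cf. [22]). To see this, choose such a cover with the fewest one-vertex paths, and suppose that $v$ is one of them. No neighbor of $v$ ends a path, by minimality of $K^*$. No neighbor is interior to a path with four or more vertices either. If one were, we could detach a side with at least two vertices and attach $v$ in its place. So every neighbor of $v$ is the center of a three-vertex path.

Exchanging $v$ with an end of such a path gives another extremal cover with the same centers. Let $Z$ consist of $v$ and all vertices reached from it by repeatedly passing to an adjacent center and then to an end of that center's original path. Exchanges along a shortest such sequence make any given member of $Z$ a one-vertex path. Hence the neighborhood $N(Z)$ consists of centers, and $|Z|\ge2|N(Z)|+1$. But regularity gives $|N(Z)|\ge|Z|$, a contradiction.

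Now take unit weights, $\lambda=0$, and $K=K^*$. A vertex of selected degree $d\in\{1,2\}$ has entropy $\ln3+\frac{2\ln2}3(d-2)$. For $d=0$ and $d=3$, the entropy falls short of this expression by $\ln3-\frac43\ln2$ and $\frac23\ln2$, respectively. Both shortfalls exceed $1/6$.

All bases have the same degree sum, and the cover above is a base with all degrees in $\{1,2\}$. It is therefore optimal. Moreover, a base $A$ with $j$ vertices of degree 3 satisfies

$$\mathcal H(A)\le\mathcal H(A_{opt})-\frac{j}{6n}.$$

Since $\mathcal H(A_{opt})\le\ln3$, a 0.9999-approximate solution, extended to a base, has $j\le0.0007n$. Deleting an edge at each vertex of degree 3 leaves at most $K^*+0.0007n$ paths. These give a tour of length at most $n+K^*+0.0007n$.

Run this procedure for every $K$ and keep the shortest tour. Its ratio is at most $1.0007+1/n$. For large $n$ this is below $1.0008<1141/1140$, and smaller instances can be solved exactly. Hence P = NP. ∎
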